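# Sharp thresholds for tracing cell lineages with a logarithmic number of characters

Claude

*Autonomous unpublished manuscript*

Existing guarantees for exact reconstruction from CRISPR-Cas9 lineage tracing data call for enough characters to resolve the shortest edge of the tree. We ask what can be learned about $n$ cells from only $k\approx\kappa\ln n$ characters. The goal is to estimate all divergence times up to a time $T$, with arbitrarily small error, on almost all cells. We consider any finite-state Markov recorder with a full-rank readout, running on ultrametric trees with a given growth profile. We prove that this task has a sharp threshold in $\kappa$, given by a mutual information formula. Above it, a polynomial-time algorithm succeeds. Below it, every method fails on the symmetric tree with that profile. For CRISPR-Cas9 with independent dropouts and exponential growth, failure occurs on every tree with the profile, and the threshold is explicit. It depends on the Shannon entropy of the indel distribution and is inversely proportional to the fraction of observed entries. On the complete binary tree with equal edges, the same threshold separates vanishing from positive Robinson–Foulds accuracy. Above it, almost all sets of boundedly many cells that display a common editing event can be identified, despite homoplasy and dropouts.

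---

A lineage recorder writes heritable edits into a fixed set of target sites while a population of cells grows. Anyone designing such an experiment needs to know how much of the population's history a given recorder can retain. This question has been studied by simulation and modeling (Salvador-Martínez et al. 2019; Sugino et al. 2019), and more recently through sufficient conditions for reconstruction.

Wang et al. (2023) gave such conditions for character-based algorithms. An et al. (2026) gave them for Neighbor-Joining on corrected distances, allowing missing data and unknown parameters. Their bound for exact recovery is $k=O\big(\log n/((1-p)^2l_{\min}^2)\big)$, where $p$ is the probability that an entry is missing and $l_{\min}$ is the shortest edge of a tree of height one. Since $l_{\min}\le1/\log_2n$, this expression is at least of order $\log^3n$.

Experiments commonly have tens of characters and thousands of cells, so that each division is marked by a bounded number of edits. The corresponding asymptotic regime is $k=\Theta(\log n)$. Here many edges carry no edit, and one must ask which part of the tree survives. The concentration argument of An et al. gives distances with error $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ characters, but it does not locate the limit of what is possible. Classical results with logarithmic sequence length (Mossel 2004; Daskalakis et al. 2006; Roch 2010) do not apply either. They bound the expected number of substitutions per site and edge from below, whereas here that number tends to zero.

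In this work we determine the limit. For CRISPR-Cas9 with exponential growth to a population of size $N$, the tree can be traced from the root up to the time $t$ that maximizes

$$k\,I(X_t;Y)-t\ln N,$$

and no further. Here $X_t$ is the state of one character at time $t$, $Y$ is its final readout, and $I$ is mutual information. The critical number of characters does not depend on the accuracy $\varepsilon$.

Several ingredients come from other fields. We use typical-set decoding (Shannon 1948; Csiszár and Körner 2011). Maximization over the levels of a hierarchy is familiar from the generalized random energy model and from tree-structured codes (Derrida 1985; Merhav et al. 2010). Comparisons between mutual information and $\ln n$ also govern database alignment and planted matching (Cullina et al. 2018; Wang and Hu 2026). In those problems the candidate codewords or records are given. In lineage tracing they are the barcodes of ancestors that were never observed, and the main difficulty is to find them at no extra cost in characters.

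## Methods

### Problem setup

All trees are rooted, binary and ultrametric. Time runs from 0 at the root to 1 at the $n$ leaves, which we call cells. Let $\tau(u,v)$ be the time at which the lineages of $u$ and $v$ diverge, with $\tau(u,u)=1$. Their tree distance is $2(1-\tau(u,v))$. The *$t$-clone* of $u$ is

$$C_t(u)=\{v:\tau(u,v)\ge t\}.$$

Limits are taken as $n\to\infty$ with $k/\ln n\to\kappa\in(0,\infty)$, and "whp" means with probability tending to one. A set of cells is *negligible* if whp it has at most $n^{1-c}$ elements, for some constant $c>0$. Entropies are in nats.

**Definition 1 (Recorder):** A *recorder* consists of a continuous-time Markov chain on a finite set $\mathbb S$, started at a fixed state, and a stochastic *readout matrix* $W$ from $\mathbb S$ to a finite alphabet. The rows of $W$ must be linearly independent. We run $k$ independent copies of the chain down the tree. Each entry at each leaf is then passed independently through $W$.

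The ancestor of $u$ at time $t$ has *barcode* $X_t(u)\in\mathbb S^k$. The observed row of the character matrix is $Y(u)$. Without an argument, $X_t$ and $Y$ refer to one character on one lineage.

The chain need not be reversible. It may include a heritably silenced state, and one character may represent a whole cassette or a sequential tape. The readout may include sequencing errors and dropouts that depend on the state.

**Definition 2 (Growth profile):** Let $0<h\le1$. Let $\varphi:[0,1]\to[0,1]$ be continuous, with $\varphi(0)=0$, strictly increasing on $[0,h]$, and equal to 1 on $[h,1]$. A sequence of trees, possibly random, has *profile* $\varphi$ if the following hold outside a negligible set of cells $u$:

- for each fixed $t$ and $\delta>0$, $\;n^{1-\varphi(t)-\delta}\le|C_t(u)|\le n^{1-\varphi(t)+\delta}$;
- for each fixed $t>h$, $\;|C_t(u)|=1$.

Every profile is realized by a *symmetric tree* with $n=2^g$ leaves, in which all lineages divide at the times when $\varphi=i/(g+1)$, for $1\le i\le g$. For $\varphi(t)=t$ this is the complete binary tree with equal edges.

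*Exponential growth* means $\varphi(t)=\min(\gamma t,1)$ with $\gamma\ge1$. This is the profile of a Yule population that grows to about $N=n^\gamma$ cells, of which about $n$ are sampled at random (Supplemental Text S1).

**Definition 3 (Recovery to time $T$):** Let $0<T\le h$. An estimated ultrametric tree, with divergence times $\hat\tau$, is *$\varepsilon$-accurate to time $T$* if there is a set $G$ of at least $(1-\varepsilon)n$ cells such that

$$|\min(\hat\tau(u,v),T)-\min(\tau(u,v),T)|\le\varepsilon\qquad\text{for all }u,v\in G.$$

The estimated tree may have multifurcations.

The bound must hold for every pair in $G$. Accuracy on most pairs would say little, because most pairs diverge near the root.

**Definition 4 (CRISPR-Cas9 recorder):** A character starts in state 0 and is edited at rate $\lambda>0$. It then takes the state $j\ge1$ with probability $q_j$ and never changes again. Each entry is missing independently with probability $p<1$. We allow infinitely many outcomes, provided that the Shannon entropy $H(q)$ is finite.

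### Overview of theoretical results

Theorem 1 gives the threshold for a general recorder. Theorem 2 evaluates it for CRISPR-Cas9 and removes the need to know the recorder's parameters. Theorem 3 passes from divergence times to individual clades. The proofs are in Supplemental Texts S1–S5.

### Theoretical results

Let $Z$ denote either the readout $Y$ or an ancestral state $X_{t'}$ with $0<t'\le h$. Put $t_Z=h$ in the first case and $t_Z=t'$ in the second. Define

$$I_Z(s)=I(X_s;Z),\qquad F_Z(s)=\kappa I_Z(s)-\varphi(s),\qquad 0\le s\le t_Z.$$

In units of $\ln n$, $F_Z(s)$ is the information available about the ancestor at time $s$, minus the information needed to single it out.

**Definition 5 (Critical density of characters):**

$$\kappa_Z(T)=\sup_{0\le s<\min(T,t_Z)}\ \inf_{s<s'\le t_Z}\ \frac{\varphi(s')-\varphi(s)}{I_Z(s')-I_Z(s)},\qquad \kappa_c(T)=\sup_Z\kappa_Z(T).$$

A ratio with zero denominator is $+\infty$.

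Two consequences are immediate.

- If $\kappa>\kappa_Z(T)$, no $s<\min(T,t_Z)$ maximizes $F_Z$.
- If $\kappa<\kappa_Z(T)$, some $s<\min(T,t_Z)$ has $F_Z(s)>F_Z(s')$ for all $s'\in(s,t_Z]$.

**Theorem 1 (Sharp threshold for a general recorder):** Fix a recorder, a profile $\varphi$ and a time $T\in(0,h]$.

(a) Suppose $\kappa>\kappa_c(T)$. For every $\varepsilon>0$ there is a randomized polynomial-time algorithm, depending on the recorder and on $\varphi$, that is whp $\varepsilon$-accurate to time $T$ on any trees with profile $\varphi$. The cells outside $G$ form a negligible set. For some $\rho_0>0$, this remains true if an adversary changes $\rho_0k$ entries in every row and replaces a negligible set of rows.

(b) Suppose $\kappa<\kappa_c(T)$, and take the symmetric tree with profile $\varphi$ and uniformly random leaf labels. There is an $\varepsilon>0$ for which every estimator is $\varepsilon$-accurate to time $T$ with probability tending to zero. This holds even if the estimator knows the recorder and the shape of the tree.

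(c) Suppose $\kappa<\kappa_Y(T)$. Then the conclusion of (b) holds for any trees with profile $\varphi$ and uniformly random labels. Moreover, there is a $t<T$ with the following property. If an estimator names another cell $\hat v(u)$ for each cell $u$, then whp only $o(n)$ cells have $\tau(u,\hat v(u))\ge t$.

**Remark 1:** The terms with $Z=X_{t'}$ account for periods in which division outpaces editing. Unrelated ancestors then share a barcode, and the subtrees below them can be exchanged undetectably, however good the readout is.

The algorithm in (a) works backward in time by repeating one subroutine. The *joint type* of two strings of length $k$ is the empirical distribution of their $k$ pairs of symbols. Let $B_\delta(x)$ be the set of strings $z$ for which the joint type of $(x,z)$ is within $\ell_1$ distance $\delta$ of the law of $(X_t,Z)$.

**Algorithm 1. RecoverAncestors**

*Require:* estimates $\hat Z(u)$ for all cells, a time $t$, and a tolerance $\delta$.

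1. Find the $x\in\mathbb S^k$ for which the most unassigned cells satisfy $\hat Z(u)\in B_{2\delta}(x)$.
2. Assign $\hat X_t(u)=x$ to those cells.
3. Repeat until no cell can be assigned, and give any remaining cells arbitrary barcodes.

Because $k=O(\log n)$, there are only polynomially many candidates $x$. The key fact is that *no* candidate attracts many typical cells whose true ancestors are far from it.

## Results

### The threshold for CRISPR-Cas9

Let $h_2$ be the binary entropy function, and put

$$\mathcal H(t)=H(X_t)=h_2(e^{-\lambda t})+(1-e^{-\lambda t})H(q).$$

For the CRISPR-Cas9 recorder, $I_Y(t)=(1-p)\big[\mathcal H(1)-e^{-\lambda t}\mathcal H(1-t)\big]$. Differentiating gives

$$I_Y'(t)=(1-p)\,\lambda e^{-\lambda t}\Big[H(q)-\ln\big(1-e^{-\lambda(1-t)}\big)\Big].\tag{1}$$

**Theorem 2 (CRISPR-Cas9 with exponential growth):** For the recorder of Definition 4 and $\varphi(t)=\min(\gamma t,1)$, all parts of Theorem 1 hold, and $\kappa_c(T)=\kappa_Y(T)$. In addition:

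(a) Let $t^*$ maximize $\kappa I_Y(t)-\gamma t$ on $[0,1/\gamma]$. If $t^*$ is unique, then $\kappa>\kappa_c(T)$ for $T<t^*$, and $\kappa<\kappa_c(T)$ for $T>t^*$.

(b) For $\gamma=1$, the threshold for the whole tree is

$$\kappa_c(1)=\frac{e^\lambda}{(1-p)\,\lambda\,(1+\psi)},\qquad \psi=\min_{0<x\le\lambda}\frac{e^x-1}{x}\Big[H(q)-\ln(1-e^{-x})\Big].\tag{2}$$

(c) Fix $\gamma$ and a finite set of outcomes. For any compact set of parameters $(\lambda,q,p)$ on which $\kappa>\kappa_c(T)$, and any $\varepsilon>0$, one polynomial-time algorithm is whp $\varepsilon$-accurate to time $T$ throughout the set, without being told the parameters.

**Remark 2:** Dropouts cost exactly a factor $1/(1-p)$. The exact-recovery bound of An et al. (2026) has the factor $1/(1-p)^2$, which arises because a site must be observed in both cells of a pair. Algorithm 1 compares each cell with a candidate ancestor, which has no missing entries.

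**Remark 3:** Outcome diversity enters through $H(q)$. Earlier bounds use the collision probability $\sum_jq_j^2$, which does not determine the threshold: a long tail of rare indels can make $H(q)$ arbitrarily large at a fixed collision probability.

**Remark 4:** By (1), $I_Y'(t)\to\infty$ as $t\to1$. Hence, for $\gamma=1$, the horizon $t^*$ stays bounded away from 1 as $\kappa$ increases to $\kappa_c(1)$, and then jumps to 1. With one outcome, no dropouts and $\lambda=\ln2$, formula (2) gives $k=\log_2n$, or one bit per site.

### Robinson–Foulds accuracy

The *display set* of an editing event is the set of cells that inherit the edit and in which its site is not missing. Let $\mathcal D_M$ be the family of display sets with between 2 and $M$ cells. If every event produced a different indel, $\mathcal D_M$ could be read directly from the character matrix. Under Definition 4, the same indel recurs at the same site on the order of $n/\log n$ times.

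**Theorem 3 (Threshold for recovering clades):** Run the CRISPR-Cas9 recorder, with known parameters, on the complete binary tree with equal edges and uniformly random labels. Let $\kappa_c(1)$ be given by (2).

(a) If $\kappa<\kappa_c(1)$, every estimated tree whp shares only $o(n)$ nontrivial clades with the true tree.

(b) If $\kappa>\kappa_c(1)$, then for every fixed $M$ a polynomial-time algorithm returns a family of sets that whp differs from $\mathcal D_M$ in $o(n)$ members. A polynomial-time algorithm also returns a binary tree that shares $\Omega(n)$ nontrivial clades with the true tree in expectation.

When $p=0$, part (b) recovers almost every clade of bounded size whose parent edge carries an edit. These make up a fraction $1-2^{-\kappa\lambda e^{-\lambda}}$ of the clades of that size.

## Discussion

With logarithmically many characters, the reach of a lineage tracing experiment is set by a competition between information written and lineages created. The formula places the number of sites, the editing rate, the indel distribution, dropouts and population growth on one scale. Theorem 1 allows the same calculation for other recorder designs.

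The results have limits. They are asymptotic, we report no experiments, and convergence may be slow. They do not cover the critical value $\kappa=\kappa_c$. They assume independent, identically evolving characters and a molecular clock, apart from the small perturbations allowed in Theorem 1(a). Their recovery criteria are weaker than exact recovery, so they do not replace the guarantees of Wang et al. (2023) and An et al. (2026). They also say nothing about the first few divisions, which dominate the triplets correct score.

Finally, the search over $|\mathbb S|^k$ barcodes is polynomial but impractical. Whether Neighbor-Joining or another fast method reaches the threshold remains open.

## Supplemental Text S1: Preliminaries

We condition on the tree. Each argument uses Definition 2 for finitely many pairs $(t,\delta)$, and we call a cell *regular* if it satisfies those instances. Let $\mathcal F_s$ be the history of all characters up to time $s$. Given $\mathcal F_s$, distinct $s$-clones evolve independently. We write $\|x-y\|$ for the number of sites at which two strings differ.

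Let $K_s$ be the transition matrix from $X_s$ to $Z$, and put $K_s(z\mid x)=\prod_iK_s(x_i,z_i)$. The rows of $K_s$ are linearly independent, because matrix exponentials are invertible. The symbol $\omega$ denotes a quantity that can be made arbitrarily small by taking the tolerances small and then $n$ large.

Call $(x,z)$ *typical at time $s$* if its joint type is within $\delta$ of the law of $(X_s,Z)$. By Hoeffding's inequality, $(X_s(u),Z(u))$ is typical outside a negligible set of cells. We use two standard estimates (Csiszár and Körner 2011, Chapter 2):

$$|B_{3\delta}(x)|\le n^{\kappa H(Z|X_t)+\omega},\qquad K_s(z\mid x)\le n^{-\kappa H(Z|X_s)+\omega}\ \text{ if }(x,z)\text{ is typical at }s.\tag{3}$$

If $V_i\in[0,b]$ are independent with total mean $S$, then $\mathbb E\exp(\sum V_i/b)\le e^{2S/b}$. Hence

$$\mathbb P\Big(\sum V_i\ge2S+bz\Big)\le e^{-z}.\tag{4}$$

**Yule trees.** Take birth rate $\gamma\ln n$, and sample each final cell with probability $n^{1-\gamma}$. The sample size is $n^{1+o(1)}$ in probability, which suffices for our arguments.

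At time $t$ there are $n^{\gamma t}$ lineages in expectation. The number $\xi$ of sampled descendants of each is a thinned geometric variable, with mean $\nu=n^{1-\gamma t}$ and $\mathbb E\,\xi(\xi-1)\le2\nu^2$. So the expected number of cells in clones smaller than $\nu n^{-\delta}$ is at most $n^{1-\delta}$. The expected number in clones of size at least $y\ge2$ is at most $2n\nu/(y-1)$. Taking $y=n^\delta\max(\nu,1)$, and $y=2$ when $\gamma t>1$, verifies Definition 2.

## Supplemental Text S2: Proof of Theorem 1(a)

Call $Z$ *estimable* if, for every $\rho>0$, some polynomial-time algorithm returns strings with $\|\hat Z(u)-Z(u)\|\le\rho k$ outside a negligible set. We require this to hold against the adversary of Theorem 1(a), for some $\rho_0>0$ depending on $\rho$.

Both $Y$ and $X_0$ are estimable. If $|t-s|$ is small enough in terms of $\rho$, then $\|X_t(u)-X_s(u)\|\le\rho k$ outside a negligible set. Therefore

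$$\mathcal R=\{t\in[0,h]:X_t\text{ is estimable}\}$$

is closed.

**Lemma 1 (One backward step):** Let $Z$ be estimable and $0<t<t_Z$. If $F_Z(s)<F_Z(t)$ for all $s<t$, then $X_t$ is estimable.

*Proof.* Fix $\rho>0$. We will choose a small $\eta$ with $0<t-\eta$ and $t+\eta<t_Z$, then a grid of times, and finally $\delta$.

*A distant candidate rarely attracts a cell.* There is a $c_1>0$, independent of all sufficiently small $\eta$ and $\delta$, such that

$$\mathbb P\big(Z(u)\in B_{3\delta}(x)\mid\mathcal F_{t+\eta}\big)\le n^{-c_1}\quad\text{whenever }\|X_{t+\eta}(u)-x\|>\rho k.\tag{5}$$

To see this, let $R$ be the joint type of $(x,X_{t+\eta}(u))$, viewed as a matrix. Let $\Pi$ be the diagonal matrix of the law of $X_t$. The joint type of $(x,Z(u))$ has conditional mean $RK_{t+\eta}$, while $(X_t,Z)$ has law $\Pi K_t$. Linear independence of the rows of $K_t$ gives a constant $c_K>0$ with

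$$\|RK_t-\Pi K_t\|_1\ge c_K\|R-\Pi\|_1\ge c_K\rho.$$

Since $K_{t+\eta}\to K_t$ as $\eta\to0$, Hoeffding's inequality yields (5).

Fix $\eta$ so small that $\varphi(t)-\varphi(t-\eta)\le c_1/2$ and $\|X_{t+\eta}(u)-X_t(u)\|\le\rho k$ outside a negligible set. Put

$$a=\min\Big\{\frac{c_1}2,\ \ \varphi(t+\eta)-\varphi(t),\ \ F_Z(t)-\max_{s\le t-\eta}F_Z(s)\Big\}>0.$$

Choose a grid $0=s_0<\dots<s_L=t+\eta$ that contains $t$ and on which $\varphi$ has increments at most $a/4$. Call a cell *typical* if it is regular at all grid times and $(X_{s_j}(u),Z(u))$ is typical at $s_j$ for every $j$.

*No candidate attracts many wrong cells.* For fixed $x$, let $\xi_u$ indicate that $u$ is typical, $Z(u)\in B_{3\delta}(x)$ and $\|X_{t+\eta}(u)-x\|>\rho k$. We claim that whp

$$\sum_u\xi_u\le n^{1-\varphi(t)-a/3}\qquad\text{for every }x\in\mathbb S^k.\tag{6}$$

For $s_j\le t-\eta$, the estimates (3) give

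$$\mathbb E[\xi_u\mid\mathcal F_{s_j}]\le n^{-\kappa(I_Z(t)-I_Z(s_j))+\omega}.$$

For the other grid times, (5) bounds this conditional expectation by $n^{-c_1}$. In both cases, the choice of $a$ gives

$$\mathbb E[\xi_u\mid\mathcal F_{s_j}]\le n^{\varphi(s_j)-\varphi(t)-a+\omega}.\tag{7}$$

Let $S_j=\sum_u\mathbb E[\xi_u\mid\mathcal F_{s_j}]$ for $j\le L$, let $S_{L+1}=\sum_u\xi_u$, and let $b=n^{1-\varphi(t)-a/2}$. For small $\delta$, (7) gives $S_0\le b$.

The variable $\xi_u$ depends only on the lineage of $u$. So, given $\mathcal F_{s_j}$, the contributions of the different $s_j$-clones to $S_{j+1}$ are independent, with total mean $S_j$. Each contribution is at most $b$:

- for $j<L$, it is at most $n^{1-\varphi(s_j)+\delta}\,n^{\varphi(s_{j+1})-\varphi(t)-a+\omega}\le b$, by (7);
- for $j=L$, it is at most $n^{1-\varphi(t+\eta)+\delta}\le b$.

Apply (4) with $z=(\ln n)^2$ at each level. Then $S_{L+1}\le2^{L+2}b(\ln n)^2$, except with probability $(L+1)e^{-(\ln n)^2}$. A union bound over the $n^{O(1)}$ strings $x$ proves (6).

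*The greedy assignment.* Estimate $Z$ with error $\delta k/2$ and run Algorithm 1. Call a typical cell *good* if its estimate has this accuracy. All but a negligible set of cells are good. A good cell has $\hat Z(u)\in B_{2\delta}(X_t(u))$. For a good cell, $\hat Z(u)\in B_{2\delta}(x)$ also implies $Z(u)\in B_{3\delta}(x)$.

At most $n^{\varphi(t)+a/6}$ rounds assign $n^{1-\varphi(t)-a/6}$ or more cells. By (6), these rounds give at most $n^{1-a/6}$ good cells a barcode farther than $\rho k$ from $X_{t+\eta}(u)$.

After these rounds, every $t$-clone has fewer than $n^{1-\varphi(t)-a/6}$ unassigned good cells, since its true barcode is a candidate. At most $n^{\varphi(t)+\delta}$ of the $t$-clones contain regular cells. For $\delta<a/12$, the unassigned good cells are therefore negligible.

Thus $\|\hat X_t(u)-X_t(u)\|\le2\rho k$ outside a negligible set. The event (6) does not involve $\hat Z$, so the argument allows adversarial errors. ∎

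**Lemma 2 (All ancestors up to time $T$):** If $\kappa>\kappa_c(T)$, then $[0,T]\subseteq\mathcal R$.

*Proof.* Suppose $t_0\in(0,T]\setminus\mathcal R$. If $\mathcal R$ meets $[t_0,h]$, let $Z=X_{t'}$, where $t'$ is the least point of the intersection. Otherwise let $Z=Y$. In either case $Z$ is estimable and $t_Z\ge t_0$. Since $\mathcal R$ is closed, it misses $(t_0-\eta,t_Z)$ for some $\eta\in(0,t_0)$.

No time below $t_0$ maximizes $F_Z$. By continuity, some $s_1<t_Z$ has $F_Z(s_1)>\max_{[0,t_0-\eta]}F_Z$. The least maximizer $t$ of $F_Z$ on $[0,s_1]$ lies in $(t_0-\eta,t_Z)$ and satisfies the hypothesis of Lemma 1. So $t\in\mathcal R$, a contradiction. ∎

**Lemma 3 (Unrelated ancestors are far apart):** Let $\kappa>\kappa_c(T)$ and $0<\eta<t\le T$. There is a $\rho>0$ such that, for all $u,v$ outside a negligible set,

$$\tau(u,v)<t-\eta\quad\Longrightarrow\quad\|X_t(u)-X_t(v)\|>\rho k.$$

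*Proof.* Take $Z=X_t$. Since $t$ is the unique maximizer of $F_Z$, there is an $a>0$ with

$$\kappa H(X_t\mid X_s)\ge\varphi(t)-\varphi(s)+a\qquad\text{for }s\le t-\eta.$$

Choose a grid on $[0,t-\eta]$ on which $\varphi$ has increments at most $a/2$. Discard the cells that are irregular at a grid time or at $t$, or atypical at a grid time.

Fix a regular cell $u$. The regular cells $v$ with $\tau(u,v)\in[s_j,s_{j+1})$ lie in at most $n^{\varphi(t)-\varphi(s_j)+2\delta}$ distinct $t$-clones. For each such $v$, $X_t(v)$ is independent of $X_t(u)$ given $X_{s_{j+1}}(v)$. A Hamming ball of radius $\rho k$ has $n^\omega$ points. By (3), the probability that $v$ is typical and $\|X_t(u)-X_t(v)\|\le\rho k$ is at most $n^{-\kappa H(X_t|X_{s_{j+1}})+\omega}$.

Summing over clones and over $j$ gives $n^{-a/2+\omega}$. The cells $u$ for which such a $v$ exists are therefore negligible, and we discard them too. ∎

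**Completing the proof.** Put $t_i=iT/L$ for $0\le i\le L$, where $2T/L\le\varepsilon$. For $i\ge2$, take $\rho_i$ from Lemma 3 with $t=t_i$ and $\eta=T/L$, and estimate $X_{t_i}$ with error $\rho_ik/4$. Let the graph $\Gamma_i$ join two cells when their estimates differ in at most $\rho_ik/2$ sites. Let $\Gamma_1$ be complete. Outside a negligible set $E$,

$$\tau(u,v)\ge t_i\ \Longrightarrow\ uv\in\Gamma_i\ \Longrightarrow\ \tau(u,v)\ge t_{i-1}.\tag{8}$$

It remains to build a tree without knowing $E$. For $i\ge2$, call a pair *forbidden* if it is not adjacent in $\Gamma_{i-1}$. By (8) and the ultrametric inequality, every path in $\Gamma_i$ that joins a forbidden pair meets $E$. We find a comparably small set with the same property by the standard rounding for multicut (Garg et al. 1996; Calinescu et al. 2005), as follows.

Use linear programming to minimize $\sum_vy_v$ over $y\ge0$, subject to every such path having vertex weight at least 1. The optimum is at most $|E|$. Let $D(w,v)$ be the least weight of a path from $w$ to $v$, including both ends. Choose $r$ uniformly in $(0,1/2)$ and order the vertices at random. Let $w(v)$ be the first vertex $w$ with $D(w,v)-y_v\le r$, and delete $v$ if $D(w(v),v)>r$.

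Adjacent surviving vertices have the same $w(\cdot)$. So any two vertices in a surviving component are joined by a path of weight at most $2r<1$, and they are not a forbidden pair. The $\ell$th nearest vertex to $v$ causes its deletion with probability at most $2y_v/\ell$. The expected number of deletions is thus $O(|E|\log n)$, which is negligible.

Let $P_i$ be the partition into surviving components and deleted singletons. For $u\ne v$, let $\hat\tau(u,v)$ be the largest $t_i$ such that $u$ and $v$ are together in each of $P_2,\dots,P_i$, or 0 if there is none. This defines an ultrametric tree.

Let $G$ consist of the cells outside $E$ that were never deleted. On $G$, for $i\ge2$, (8) shows that $\tau\ge t_i$ implies $\hat\tau\ge t_i$, and that $\hat\tau=t_i$ implies $\tau\ge t_{i-2}$. The error is at most $2T/L$. ∎

## Supplemental Text S3: Proof of Theorem 1(b) and (c)

Choose $Z$ with $\kappa<\kappa_Z(T)$, taking $Z=Y$ for part (c). There are times $s<t<\min(T,t_Z)$ with

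$$\max_{[t,t_Z]}F_Z<F_Z(s).\tag{9}$$

If $Z=Y$, let the *blocks* be the single cells of any trees with profile $\varphi$. If $Z=X_{t'}$, let them be the $t'$-clones of the symmetric tree.

**Lemma 4 (Relatives cannot be named):** Suppose that an estimator is told the blocks and names a different block for each one. Whp only a vanishing fraction of the blocks lie in the same $t$-clone as the block they name.

*Proof. Reduction to a matching problem.* If $Z=X_{t'}$, call the lineages at time $t'$ *slots*. If $Z=Y$, take $t'=1$ when $h=1$. Otherwise take $t'$ slightly above $h$, so that (9) holds on $[t,t']$. The slots are then the singleton $t'$-clones, and we reveal the positions of the $o(n)$ other cells.

Let $m$ be the number of slots, and let $m_r(v)$ count the slots in the $r$-clone of slot $v$. For fixed $r\le t'$ and $\delta>0$, all but $o(m)$ slots satisfy

$$n^{\varphi(t')-\varphi(r)-\delta}\le m_r(v)\le n^{\varphi(t')-\varphi(r)+\delta}.\tag{10}$$

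Reveal the shape of the tree, the history $\mathcal F_{t'}$ on that shape, and the string $Z_\alpha$ of each block $\alpha$. The assignment $\sigma$ of the unplaced blocks to slots is a uniform bijection. Given $\sigma$ and $\mathcal F_{t'}$, the $Z_\alpha$ are independent with laws $K_{t'}(\cdot\mid X_{t'}(\sigma(\alpha)))$. The remaining data carry no further information about $\sigma$.

*The true clone has small weight.* For a slot $v$ with string $Z(v)$, define

$$A_r(v)=\sum_{\text{slots }w\text{ in the }r\text{-clone of }v}K_{t'}\big(Z(v)\mid X_{t'}(w)\big).$$

Choose $v$ uniformly. We show that whp

$$A_t(v)/A_0(v)\le n^{-c}\tag{11}$$

for some $c>0$. By the law of large numbers, $K_r(Z(v)\mid X_r(v))=n^{-\kappa H(Z|X_r)+o(1)}$ in probability, for each fixed $r$.

Condition on $\mathcal F_{t'}$ and on the $s$-clone of $v$. Then $Z(v)$ has the mixture law whose value at $Z(v)$ is $A_s(v)/m_s(v)$. Since $K_s(\cdot\mid X_s(v))$ sums to one,

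$$\mathbb P\Big(A_s(v)/m_s(v)\le n^{-\delta}K_s(Z(v)\mid X_s(v))\Big)\le n^{-\delta}.$$

Together with (10), this gives, whp,

$$A_0(v)\ge A_s(v)\ge n^{\varphi(t')-\kappa H(Z)+F_Z(s)-\omega}.$$

For an upper bound, take a fine grid $t=s_0<\dots<s_L=t'$. Suppose $w$ diverges from $v$ in $[s_j,s_{j+1})$. Then $Z(v)$ is independent of $X_{t'}(w)$ given $X_{s_{j+1}}(v)$, so

$$\mathbb E\left[\frac{K_{t'}(Z(v)\mid X_{t'}(w))}{K_{s_{j+1}}(Z(v)\mid X_{s_{j+1}}(v))}\right]\le1.$$

There are at most $m_{s_j}(v)$ such slots. The term $w=v$ is covered by the law of large numbers. Markov's inequality and (10) give, whp,

$$A_t(v)\le n^{\varphi(t')-\kappa H(Z)+\max_{[t,t']}F_Z+\omega}.$$

Now (9) implies (11). Call a block *ambiguous* if (11) holds at its slot. Whp all but $o(m)$ of the unplaced blocks are ambiguous.

*Few ambiguous blocks succeed.* Consider a second experiment in which the $\sigma(\alpha)$ are independent and uniform. Since $m^m/m!\le e^m$, every event is at most $e^m$ times as likely in the original experiment as in the second.

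In the second experiment, condition on everything given to the estimator and on its own randomness. The $\sigma(\alpha)$ remain independent. The posterior probability of the $t$-clone containing $\sigma(\alpha)$ is exactly the ratio in (11).

Fix a set of $\lceil\varepsilon m\rceil$ unplaced blocks, and draw an arrow from each to the block it names. Remove one arrow from every cycle. At least $\varepsilon m/2$ arrows remain, and they form a forest. Expose $\sigma$ outward from the roots of this forest. Each block at the tail of an arrow must then be ambiguous and fall in a clone that has already been determined. This has conditional probability at most $n^{-c}$.

So, in the original experiment, the probability that $\varepsilon m$ ambiguous blocks succeed is at most $e^m2^mn^{-c\varepsilon m/2}\to0$. ∎

This proves the naming statement in (c). To rule out recovery, take $\varepsilon<1/10$ with $t+3\varepsilon<\min(T,t_Z)$. Suppose $\hat\tau$ is $\varepsilon$-accurate on $G$, and put

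$$\hat C(u)=\{v:\hat\tau(u,v)\ge t+\varepsilon\}.$$

These sets partition the cells. For $u\in G$,

$$C_{t+2\varepsilon}(u)\cap G\ \subseteq\ \hat C(u)\cap G\ \subseteq\ C_t(u).$$

At most $2\varepsilon n$ cells $u\in G$ have less than half of $\hat C(u)$, or less than half of $C_{t+2\varepsilon}(u)$, in $G$. For every other regular $u\in G$, the set $\hat C(u)$ is polynomially larger than a block. A uniform member of it therefore lies in $C_t(u)$ and in a different block with probability at least $1/2-o(1)$.

Let each block choose one of its cells $u$ at random and name the block of a uniform member of $\hat C(u)$. The blocks have equal sizes, so the expected fraction that succeed is at least $(1-3\varepsilon)/2-o(1)$. By Lemma 4, the probability of $\varepsilon$-accuracy must tend to zero. ∎

## Supplemental Text S4: Proof of Theorem 2

**The readout determines the threshold.** We have $H(X_{s'}\mid X_s)=e^{-\lambda s}\mathcal H(s'-s)$.

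As a function of $y=1-e^{-\lambda t}$, the entropy $\mathcal H(t)$ is concave and vanishes at zero. Both $\mathcal H(t)/y$ and $y/t$ are therefore nonincreasing in $t$, and so is $\mathcal H(t)/t$.

Let $Z=X_{t'}$, $s<t'$ and $s<s'\le h$. If $s'\le t'$, the data processing inequality gives

$$I_Z(s')-I_Z(s)=I(X_{s'};Z\mid X_s)\ge I(X_{s'};Y\mid X_s)=I_Y(s')-I_Y(s).$$

If $s'>t'$, then

$$\frac{I_Z(t')-I_Z(s)}{t'-s}=\frac{H(X_{t'}\mid X_s)}{t'-s}\ge\frac{H(X_{s'}\mid X_s)}{s'-s}\ge\frac{I_Y(s')-I_Y(s)}{s'-s}.$$

Since $\varphi$ is linear on $[0,h]$, it follows that $\kappa_Z(T)\le\kappa_Y(T)$.

**Infinitely many outcomes.** Supplemental Text S3 needs only finite entropies and continuity of $F_Y$, so it applies unchanged. For the upper bound, merge all outcomes above $r$ into one. This gives a finite CRISPR-Cas9 recorder whose outcome entropy increases to $H(q)$ as $r\to\infty$. By (1), its threshold converges to $\kappa_Y(T)$.

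**Part (a).** If $t^*$ is unique, then after a small change in $\kappa$ all maximizers remain close to $t^*$. Apply the two consequences of Definition 5 at a slightly smaller and a slightly larger value of $\kappa$.

**Part (b).** If $\kappa>\kappa_Y(1)$, then 1 is the unique maximizer of $F_Y$. Hence $\kappa_Y(1)$ is at least the supremum below. The reverse inequality follows by taking $s'=1$ in Definition 5. Thus

$$\kappa_Y(1)=\sup_{s<1}\frac{1-s}{I_Y(1)-I_Y(s)}=\frac1{1-p}\sup_{s<1}\frac{(1-s)e^{\lambda s}}{\mathcal H(1-s)}.$$

Substituting $x=\lambda(1-s)$ gives (2).

**Part (c).** Fix $\theta_0=(\lambda_0,q_0,p_0)$ in the compact set. Take its algorithm and its tolerance $\rho_0$ from Theorem 1(a).

Couple the processes with parameters $\theta$ and $\theta_0$ on the same tree. Use thinned Poisson clocks, maximally coupled outcomes and common uniform variables for dropouts. Each entry then differs with probability at most

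$$|\lambda-\lambda_0|+\|q-q_0\|_1+|p-p_0|,$$

independently across characters. If this is below $\rho_0/2$, all but a negligible set of rows differ in at most $\rho_0k$ entries. So the algorithm for $\theta_0$ succeeds on a ball around $\theta_0$.

Cover the compact set by finitely many of these balls, shrunk to half their radii. The symbol frequencies in the character matrix are averages over $k$ independent columns, so they converge to the law of $Y$. That law determines $\theta$ continuously. Estimate $\theta$ from the frequencies, and run the algorithm of a shrunken ball that contains the estimate. ∎

## Supplemental Text S5: Proof of Theorem 3

### Part (a)

The true tree has at most $2n/M$ clades with more than $M$ cells. Suppose an estimate shares $cn$ nontrivial clades with it. Then it shares at least $cn/2$ clades of size at most $4/c$, and these cover at least $cn/2$ cells.

Let each cell name another member of the smallest nontrivial estimated clade containing it. The covered cells then name relatives with $\tau=1-O(1/\log n)$. By Theorem 1(c), the probability of this tends to zero. ∎

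### Part (b)

After merging rare outcomes, we may assume that $\mathbb S$ is finite. Write $n=2^g$. Let $X^j(u)$ be the barcode of the ancestor at time $1-j/(g+1)$, and call its $2^j$ descendants a *$j$-family*. Thus $X^0(u)=X_1(u)$. The *height* of a pair is the least $j$ for which it lies in one $j$-family.

Let $\operatorname{dis}(Y(u),x)$ count the observed sites at which $Y(u)$ differs from $x$. Put

$$\Lambda=\kappa\lambda\ln2,\qquad\bar p=1-p,\qquad\beta=\bar pe^{-\lambda}\Lambda/2,\qquad j_0=\lceil8\log_2\ln g\rceil.$$

We work at scales $j=2^ij_0$, in decreasing order. At scale $j$ we declare some cells *bad*, and cells not yet declared bad are *good*. Each new bad set will be negligible or have expected size $O(ne^{-cj})$. By Markov's inequality and summation over scales, whp there are $O(ne^{-c'j})$ bad cells in total at every scale $j$.

Call a cell *$j$-typical* if, for every $j'$ with $j\le j'\le g$, the last $j'$ generations of its lineage carry at most $2\Lambda j'$ edits and at least $\beta j'$ edits that are observed in that cell. By Chernoff bounds, this fails with probability $O(e^{-cj})$. Cells that fail are bad.

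**Step 1: Similar barcodes belong to close relatives.** For every constant $C$, there are constants $C'$ and $\varepsilon_0>0$ with the following property. For $j\le\varepsilon_0g$, after further cells are declared bad, any two good cells with $\|X^0(u)-X^0(w)\|\le Cj$ have height at most $C'j$.

Take $C'\ge\max(1,2C/\beta)$. Condition on the lineage and readout of a $j$-typical cell $u$. Let $w$ have height $J$ with $u$, where $C'j<J\le\varepsilon_1g$. Select $\lceil\beta J\rceil$ edits from the last $J$ generations of $u$. To be within distance $Cj$ of $u$, the cell $w$ must acquire its own edits at $\beta J/2$ or more of those sites. For a small constant $\varepsilon_1$, this has probability at most

$$2^{\beta J+1}(\lambda\varepsilon_1)^{\beta J/2}\le4^{-J}.$$

Summing over $w$ and $J$ gives $O(2^{-j})$. Declare $u$ bad if such a $w$ exists. Heights above $\varepsilon_1g$ are excluded by Lemma 3 with $t=1$, once $\varepsilon_0$ is small.

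**Step 2: Halving the error.** There are constants $a$ and $\varepsilon>0$ with the following property, for $j_0\le j\le\varepsilon g$. Suppose we have guesses with $\|x_w-X^0(w)\|\le2aj$ for good cells. Then we can compute guesses with error at most $aj$, after declaring further cells bad.

Choose an integer $b$ with $\beta b\ge2\Lambda+1$. Then choose $a$ so large that, for all $j\ge1$,

$$\mathbb P\big(\operatorname{Bin}(\lceil aj\rceil,\bar p)\le2\Lambda j\big)\le2^{-bj}.\tag{12}$$

Apply Step 1 with $C=8a+8\Lambda$, taking $C'\ge b$, and put $J=\lceil C'j\rceil$. Run the greedy procedure of Algorithm 1 on the sets

$$A(x)=\{w:\ \|x_w-x\|\le(2a+2\Lambda)j,\ \ \operatorname{dis}(Y(w),x)\le2\Lambda j\}.$$

Every good cell $w$ lies in $A(X^j(w))$. The good members of $A(x)$ have true barcodes within $(4a+2\Lambda)j$ of $x$. By Step 1, they all lie in one $J$-family. By typicality, the barcode $z$ at the root of that family satisfies $\|z-x\|\le C''j$ for a constant $C''$.

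Now fix a $J$-family, condition on its root barcode $z$, and fix $x$ with $\|z-x\|\le C''j$. Say that $x$ *misleads* a member $w$ if $w$ is $j$-typical, $\operatorname{dis}(Y(w),x)\le2\Lambda j$ and $\|X^0(w)-x\|>aj$.

A misled cell has at least $\beta bj$ observed edits from its last $bj$ generations. At least $j$ of them agree with $x$. So the following event holds:

> $E_w$: in its last $bj$ generations, the lineage of $w$ acquires at least $j$ edits at sites where $x$ and $z$ differ.

Given the history before these generations, $E_w$ has probability at most $2^{C''j}(\lambda b\varepsilon)^j$. This is at most $2^{-J}$ for small $\varepsilon$.

Let $R=\lceil2^{j/4}\rceil$. The $bj$-subfamilies are conditionally independent, and the expected number containing a cell with $E_w$ is at most 1. So at most $R$ of them contain such a cell, except with probability $1/R!$.

The events $E_w$ do not involve dropouts. Condition on the full editing history. By (12) and (4), these $R$ subfamilies contain at most $3R$ misled cells, except with probability $e^{-R}$.

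There are $e^{O(j\ln g)}$ choices of $x$, and $j\ge j_0$ ensures that $j\ln g=o(R)$. Hence, except with probability $e^{-R/2}$, no such $x$ misleads more than $3R$ cells of the family. Declare the cells of the exceptional families bad.

At most $n2^{-j/2}$ greedy rounds assign $2^{j/2}$ or more cells. These rounds give inaccurate guesses to $O(n2^{-j/4})$ good cells. Afterward, each $j$-family has fewer than $2^{j/2}$ unassigned good cells, or at most $n2^{-j/2}$ in total. Declare both groups bad. This proves the claim.

By Lemma 2, $X_1$ is estimable. This supplies the initial guesses at the largest scale $2^ij_0\le\varepsilon g$. Repeating Step 2 leaves guesses with error at most $aj_0$ on all but $O(ne^{-c'j_0})$ cells.

**Step 3: Reading off the display sets.** From now on $j=j_0$ and $J=\lceil C'j\rceil$, so $2^J=(\ln g)^{O(1)}$. Declare the cells of a $J$-family bad if either of the following holds:

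- some site is edited twice within the family;
- some site is observed in fewer than $\bar p2^j/2$ cells of one of its $j$-subfamilies.

This has probability at most

$$k(2^{J+1}\lambda/g)^2+2^Jk\,e^{-\bar p2^j/8}=O(g^{-1/2}).$$

The algorithm discards every cell with $\operatorname{dis}(Y(w),x_w)>aj$. No good cell is discarded. Two retained cells are *neighbors* if $\|x_u-x_w\|\le(2a+4\Lambda)j$, and each is its own neighbor. Good cells in the same $j$-family are neighbors. By Step 1, the good neighbors of any cell lie in a single $J$-family.

If a retained cell $u$ shows an edit at site $i$, let $D(u,i)$ be the set of its neighbors that show the same edit there. The cell reports all such sets of size between 2 and $M$. If more than $2\Lambda j$ sites qualify, it reports nothing. The algorithm outputs all reported sets.

Call a good cell *very good* if its $j$-family has at most $\bar p2^j/4$ bad cells. Only $O(ne^{-c'j})$ cells are not very good. They report $O(nje^{-c'j})=o(n)$ sets in total.

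Let $u$ be very good. If its edit at site $i$ is more than $j$ generations old, then $|D(u,i)|\ge\bar p2^j/4>M$. So at most $2\Lambda j$ sites qualify for $u$.

If the edit is more recent, let $D$ be the display set of that event. Site $i$ is edited only once in the $J$-family of $u$, so $D(u,i)$ and $D$ have the same good members.

Call an event in the last $j$ generations *spoiled* if either:

1. its display set contains a cell that is not very good; or
2. a retained bad cell shows the same edit at that site and is a neighbor of a good cell in its display set.

For an unspoiled event, $D(u,i)=D$ for every $u\in D$.

There are whp $o(n)$ events of the first kind. A cell with at most $2\Lambda j$ edits in its last $j$ generations accounts for at most that many events. The remaining cells carry $O(nje^{-cj})$ such edits in expectation.

For the second kind, consider a retained bad cell $w$ with a good neighbor. All its good neighbors lie in one $J$-family, whose root barcode $z$ satisfies $\|x_w-z\|=O(j)$. Since $\operatorname{dis}(Y(w),x_w)\le aj$, the cell $w$ shows edits at only $O(j)$ sites where $z$ is unedited. Each such site has at most one event in that family. So $w$ spoils $O(j)$ events, and the total is again $o(n)$.

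A spoiled event causes at most one omission. It also causes at most $M$ reports by very good cells, because any such report contains all good cells in its display set. Finally, the expected number of events more than $j$ generations old is $O(n2^{-j})=o(n)$. The output therefore differs from $\mathcal D_M$ in $o(n)$ members whp.

**Step 4: Building a tree.** Take $M=2$. Each of the $n/2$ true cherries belongs to $\mathcal D_2$ with probability at least $1-\exp(-\bar p^2e^{-\lambda}\Lambda)-o(1)$. The total number of edits is whp $O(n)$. So the reported pairs whp form a graph with $O(n)$ edges, and in expectation they include $\Omega(n)$ true cherries.

Delete the vertices of degree greater than a large constant $\Delta$. The true cherries are disjoint, so this loses only $O(n/\Delta)$ of them. Properly color the remaining edges with $2\Delta$ colors, and choose one color uniformly. Return any binary tree that has the pairs of that color as cherries. It shares $\Omega(n)$ clades with the true tree in expectation. ∎
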